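# How Much Can Tuned Adversarial Training Gain over Kernel Interpolation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In small examples, adversarial training and noise augmentation with a well-chosen ridge parameter improve on kernel interpolation of noiseless data. Zhang and Li left open whether this persists for a large i.i.d. sample. We study the question in their regime of vanishing perturbation and regularization, allowing both parameters to be tuned with knowledge of the target. For periodic Matérn kernels and every nonconstant target in the RKHS, the relative gain in generalization error vanishes at a polynomial rate. On the circle, for smooth targets, there is no gain at all with probability tending to $1/2$, and otherwise the gain is $1/n$ up to logarithms. No such bound holds for all kernels: in a Gaussian example, tuning reduces the error by a factor of at least $n^4/\log^2 n$. For the Lipschitz constant, the gain vanishes for every smooth kernel.

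## 1 Introduction

Adversarial training [12] and data augmentation with noise fit a model to perturbed copies of the inputs. Adversarial training can overfit when run to convergence [17], and regularization is the usual remedy.

Zhang and Li [20] study this behavior for noiseless regression in a reproducing kernel Hilbert space (RKHS), as the perturbation size $\epsilon$ and the ridge parameter $\lambda$ tend to zero. For two sample points, and for a quadratic kernel with orthonormal inputs, they find that a suitable $\lambda$ gives a smaller generalization error and a smaller Lipschitz constant than standard interpolation. For a generic kernel and an i.i.d. sample, they report the same effect in experiments and leave it unproved [20, Section 4.3].

This paper determines how far that positive conclusion extends. Its contributions are:

- A lower bound for Matérn kernels in every dimension $p$. For every nonconstant target in the RKHS, the best tuning removes at most a fraction $n^{-2/p}$ of the error if $p\ge2$, and $n^{-1/2}$ if $p=1$, up to logarithms.
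- A sharp result on the circle. For smooth targets, whether any tuning helps is asymptotically a fair coin toss, and the gain, when there is one, is $n^{-1+o(1)}$.
- A Gaussian example in which tuning beats interpolation by a factor $n^{4-o(1)}$ and the best standard ridge estimator by a factor $n^{3-o(1)}$.
- A short proof that, for any smooth kernel, the Lipschitz constant cannot be improved by a fixed factor.

### 1.1 Existing works

**Adversarial training and noise injection.** Bishop [1] interprets small input noise as a gradient penalty. The closest work is [20], whose limiting formula is our starting point. Donhauser et al. [4] show that regularization can improve robust risk on noiseless data in high-dimensional linear models. For noisy labels, risk bounds are known for adversarial training in feature space [16] and for shallow networks [14], and interpolation is known to damage robustness [9, 15]. These works do not address the ratio of tuned error to interpolation error for a fixed noiseless target.

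**Optimality of kernel interpolation.** The minimum-norm interpolant is optimal in the worst case over an RKHS ball [6] and on average under a Gaussian prior [11]. Neither fact applies to one fixed target with parameters tuned to it. Indeed, both hold for the kernel of Theorem 4. Inverse and saturation theorems [18, 21] concern rates, whereas our question concerns the leading constant.

**Tools.** We use the zeros inequality of [13] and exponential weights in the manner of Combes and Thomas [3]. Related decay estimates for quasi-uniform points appear in [7]. The use of the Harish-Chandra–Itzykson–Zuber formula [8, 10] for Gaussian interpolation follows Yarotsky [19].

### 1.2 Outline of the paper

Section 2 sets up the problem. Section 3 states the lower bounds, and Section 4 treats the circle and the Gaussian kernel. Section 5 concludes, and Section 6 contains the proofs.

## 2 Background

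Let $X=\{x_1,\dots,x_n\}$ be an i.i.d. uniform sample from a compact set $\mathcal S$, and let $y_i=f^*(x_i)$. The target $f^*$ is fixed and belongs to the RKHS $\mathcal H$ of a kernel $K$. We assume $\|f\|_{C^2}\le C\|f\|_{\mathcal H}$, which implies the differentiability assumption of [20].

The adversarial and augmented estimators are
$$
\hat f^{(a)}_{\lambda,\epsilon}=\operatorname*{argmin}_{f\in\mathcal H}\ \ell_\epsilon(f)^2+\lambda\|f\|_{\mathcal H}^2,
$$
where, respectively,
$$
\ell_\epsilon(f)^2=\frac1n\sum_i\max_{|\delta|\le\epsilon}(y_i-f(x_i+\delta))^2
\quad\text{or}\quad
\ell_\epsilon(f)^2=\frac1n\sum_i\mathbb E_\delta(y_i-f(x_i+\epsilon\delta))^2 .
$$
In the second case $\delta$ is bounded and centered, with identity covariance. All results hold for both estimators. Taking $\epsilon=0$ gives the standard estimator $\hat f_\lambda$, and $\hat f_0$ is the minimum-norm interpolant.

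Write $\mathrm{MSE}(f)=\|f-f^*\|_2^2$, with the uniform probability measure on $\mathcal S$, and $\mathrm{Lip}(f)=\sup_{\mathcal S}|\nabla f|$. We study
$$
\rho_n=\liminf_{\epsilon,\lambda\to0^+}\frac{\mathrm{MSE}(\hat f^{(a)}_{\lambda,\epsilon})}{\mathrm{MSE}(\hat f_0)} .
$$
The limit is taken for a fixed sample, with no relation imposed between $\epsilon$ and $\lambda$. Thus $1-\rho_n$ is the largest relative gain available to someone who knows $f^*$.

**Notations.** Put $\langle\nabla f,\nabla g\rangle_n=\frac1n\sum_i\nabla f(x_i)\cdot\nabla g(x_i)$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. Let $\mathcal H_X$ be the subspace of functions vanishing on $X$. Define $k_x\in\mathcal H_X$ and $Ag\in\mathcal H_X$ by
$$
\langle k_x,v\rangle_{\mathcal H}=v(x),\qquad \langle Ag,v\rangle_{\mathcal H}=\langle\nabla g,\nabla v\rangle_n\qquad(v\in\mathcal H_X).
$$
Set $e=f^*-\hat f_0$, the projection of $f^*$ on $\mathcal H_X$, and $d=Af^*$. For $\tau\ge0$, let
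$$
g_\tau=\operatorname{argmin}\{\|g\|_{\mathcal H}^2+\tau\|\nabla g\|_n^2:\ g(x_i)=y_i\text{ for all }i\}.
$$
These definitions and the first-order condition give
$$
e(x)=\langle f^*,k_x\rangle_{\mathcal H},\qquad (Ag)(x)=\langle\nabla g,\nabla k_x\rangle_n,\qquad f^*-g_\tau=e+\tau Ag_\tau. \tag{1}
$$
"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Constants may depend on $K$ and $f^*$, but not on $n$ or $X$.

The next lemma is a variational form of the limiting formulas of [20]. We include a proof because all relative rates of $\epsilon$ and $\lambda$ are needed.

**Lemma 1** [Limiting formula]. *Fix $X$, and let $\epsilon,\lambda\to0$ with $\epsilon^2/\lambda\to\tau\in[0,\infty]$.*

*(a) If $\tau<\infty$, then $\hat f^{(a)}_{\lambda,\epsilon}\to g_\tau$ weakly in $\mathcal H$ and strongly in $L^2$.*

*(b) If $\tau=\infty$ and some $f^\circ\in\mathcal H$ equals $y_i$ near each $x_i$, then the estimators are eventually bounded in $\mathcal H$. Every weak limit point $g$ satisfies $\|g\|_{\mathcal H}\le\|f^\circ\|_{\mathcal H}$ and $\|\nabla g\|_n=0$.*

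Taking $\tau=0$ shows that $\rho_n\le1$.

## 3 Main result

### 3.1 Lower bound for the generalization error

On the torus $\mathcal S=(\mathbb R/\mathbb Z)^p$, consider the periodic Matérn kernel
$$
K(x,x')=\sum_{\xi\in\mathbb Z^p}\langle\xi\rangle^{-2m}\exp(2\pi i\,\xi\cdot(x-x')),\qquad \langle\xi\rangle^2=1+4\pi^2|\xi|^2, \tag{2}
$$
with an integer $m>p/2+2$. Its RKHS is the Sobolev space $H^m$, and the condition on $m$ is the one that gives $\mathcal H\subset C^2$.

**Theorem 1** [The gain vanishes]. *For the kernel (2) and every nonconstant $f^*\in\mathcal H$, there is a constant $C$ such that, with high probability,*
$$
1-\rho_n\le(\log n)^C\cdot\begin{cases}n^{-1/2},&p=1,\\ n^{-2/p},&p\ge2.\end{cases}
$$

**Outline of the proof.** Any tuning that does not increase the error moves the interpolant almost exactly along $-d$. The gain is therefore governed by the $L^2$ angle between $e$ and $d$. Both functions depend on the sample only locally, so their inner product concentrates once rare tight clusters are removed. Translation invariance cancels the leading term of its mean.

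**Remark** [Nonvanishing regularization]. For fixed $\lambda>0$, both estimators tend to $\hat f_\lambda$ as $\epsilon\to0$. That regime offers nothing beyond standard ridge regression.

### 3.2 Lower bound for the Lipschitz constant

**Proposition 2** [Generic kernel]. *Let $K$ be any kernel as in Section 2. Let $\mathcal S\subset\mathbb R^p$ be convex with nonempty interior, and let $f^*$ be nonconstant on $\mathcal S$. Almost surely, as $n\to\infty$,*
$$
\liminf_{\epsilon,\lambda\to0^+}\mathrm{Lip}(\hat f^{(a)}_{\lambda,\epsilon})\ge(1-o(1))\,\mathrm{Lip}(\hat f_0).
$$

### 3.3 Discussion

**Comparison with the two-point example.** Theorem 3 of [20] gives an improvement by a fixed factor $1+c$ in both criteria. Theorem 1 and Proposition 2 show that neither improvement extends to the generic setting of that paper.

**Why the gain vanishes.** Lowering the slope at every sample point while keeping the values creates a ripple on the scale of the point spacing. This ripple is $d$. For a Matérn kernel it is spread over the domain, and it reduces the error in about as many places as it increases it. One scalar parameter cannot select the favorable places.

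## 4 Special cases

### 4.1 Matérn kernel on the circle

One might still expect a strict improvement, however small. This also fails.

**Theorem 3** [A fair coin]. *Let $p=1$ in (2), and let $f^*\in C^{2m+1}$ be nonconstant. There is a constant $C$ such that*
$$
\mathbb P(\rho_n=1)\to\frac12,\qquad
\mathbb P\Big(\frac{(\log n)^{-C}}n\le1-\rho_n\le\frac{(\log n)^C}n\Big)\to\frac12 .
$$

**Outline of the proof.** Reflecting the sample within many short arcs preserves its law and nearly negates $\langle e,d\rangle_2$. To show that this inner product is not too small, we find many windows in which one point can be reflected with a definite effect, and apply the Littlewood–Offord inequality.

### 4.2 Gaussian kernel

For the Gaussian kernel, both $e$ and $d$ can concentrate at one endpoint. A single parameter can then cancel almost all of the error.

**Theorem 4** [A polynomial gain]. *Let $K(x,x')=\exp(-(x-x')^2/\sigma^2)$ with any fixed $\sigma>0$. Let $\mathcal S=[0,1]$ and $f^*=K(\cdot,0)+K(\cdot,1)$. With high probability there is $\tau\in(0,\infty)$ such that*
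$$
\lim_{\epsilon\to0}\mathrm{MSE}\big(\hat f^{(a)}_{\epsilon^2/\tau,\,\epsilon}\big)
\le\min\Big\{\frac{\log^2n}{n^4}\,\mathrm{MSE}(\hat f_0),\ \ \frac{\log^2n}{n^3}\,\inf_{\lambda\ge0}\mathrm{MSE}(\hat f_\lambda)\Big\}.
$$

This proves an instance of the improvement suggested in [20] for i.i.d. data, with $\lambda$ proportional to $\epsilon^2$ and an unbounded gain. The value of $\tau$ depends on the sample and the target, so the theorem does not provide a tuning rule.

## 5 Conclusion

The benefit of tuned adversarial training on noiseless data is not a generic property of kernel regression. It vanishes for Matérn kernels and every nonconstant target, although it can be polynomial for the Gaussian kernel.

We have not shown that the exponents in Theorem 1 are optimal; a matching bound is proved only for smooth targets on the circle. Like those of [20], our results send $\epsilon$ to zero before $n$ grows.

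## 6 Proof

### 6.1 Proofs for a generic kernel

**Proof of Lemma 1.** Taylor's formula and the triangle inequality give, for both losses,
$$
\ell_\epsilon(f)\ge\big(\|f-f^*\|_n^2+\epsilon^2\|\nabla f\|_n^2\big)^{1/2}-C\epsilon^2\|f\|_{\mathcal H}. \tag{3}
$$
If $f$ interpolates, they also give $\ell_\epsilon(f)\le\epsilon\|\nabla f\|_n+C\epsilon^2\|f\|_{\mathcal H}$.

(a) Divide the objective by $\lambda$. Its value at $g_\tau$ tends to $\|g_\tau\|_{\mathcal H}^2+\tau\|\nabla g_\tau\|_n^2$. So the minimizers are bounded and their losses tend to zero. By (3) and weak lower semicontinuity, every weak limit point $g$ interpolates and has $\|g\|_{\mathcal H}^2+\tau\|\nabla g\|_n^2$ no larger than this limit. Hence $g=g_\tau$. Weak convergence implies bounded pointwise convergence, and therefore convergence in $L^2$.

(b) For small $\epsilon$ we have $\ell_\epsilon(f^\circ)=0$. The minimizer $f$ then satisfies $\|f\|_{\mathcal H}\le\|f^\circ\|_{\mathcal H}$ and $\ell_\epsilon(f)\le\sqrt\lambda\|f^\circ\|_{\mathcal H}$. By (3), $\|\nabla f\|_n=O(\sqrt\lambda/\epsilon+\epsilon)\to0$. ∎

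**Proof of Proposition 2.** Comparison with $f^*$ shows that the loss of the estimator tends to zero. So there are points $z_i\to x_i$ at which its values tend to $y_i$. Almost surely all $x_i$ are interior points. By convexity, the lower limit of the Lipschitz constant is at least $\max_{i\ne j}|y_i-y_j|/|x_i-x_j|$. This tends to $\mathrm{Lip}(f^*)$ because the sample becomes dense.

As $n\to\infty$, $\hat f_0$ converges in $\mathcal H$ to the projection of $f^*$ on the closed span of all $K(\cdot,x_i)$. That projection equals $f^*$ on $\mathcal S$. Thus $\mathrm{Lip}(\hat f_0)\to\mathrm{Lip}(f^*)>0$. ∎

### 6.2 Estimates for the Matérn kernel

In Sections 6.2–6.4 the kernel is (2), so $m\ge3$ and $2m\ge p+5$. Put $L=(1-\Delta)^m$. The inner product is local:
$$
\langle f,g\rangle_{\mathcal H}=\langle f,Lg\rangle_2=\sum_{|\alpha|\le m}c_\alpha\int\partial^\alpha f\,\partial^\alpha g,\qquad c_\alpha>0.
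$$
We use the scales
$$
h=n^{-1/p},\qquad r=h/\log n,\qquad \bar h=h\log^2n,\qquad R=h\log^4n.
$$
We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le C(\log n)^Cb$. A quantity is *negligible* if it is $O(n^{-s})$ for every $s$. Fix a smooth cutoff $0\le\chi\le1$, equal to one on $B(0,1/2)$ and supported in the open unit ball.

Call a finite set *regular* if every ball of radius $\bar h$ contains between $1$ and $(\log n)^{2p+1}$ of its points. Let $\mathcal E$ be the event that every ball of radius $\bar h/2$ contains at least $\log n$ sample points, and every ball of radius $2\bar h$ contains at most $(\log n)^{2p+1}$. By Chernoff's bound and a covering argument, $\mathbb P(\mathcal E^c)$ is negligible. On $\mathcal E$, the sample stays regular if its points move by at most $2h$ and at most $2m$ of them are deleted. When deleting points we keep the scales and the normalization $1/n$.

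The zeros inequality [13] says that if $v$ vanishes on a regular set, then on each ball $B$ of radius $C(p,m)\bar h$,
$$
\|\partial^\alpha v\|_{L^2(B)}\le C\bar h^{m-|\alpha|}|v|_{H^m(B)}\quad(|\alpha|\le m),\qquad
\|\partial^\alpha v\|_{L^\infty(B)}\le C\bar h^{m-|\alpha|-p/2}|v|_{H^m(B)}\quad(|\alpha|\le1).
$$
Sum over a cover of bounded overlap. For regular $X$, $v\in\mathcal H_X$ and the same ranges of $\alpha$, this gives
$$
\|\partial^\alpha v\|_2\le C\bar h^{m-|\alpha|}\|v\|_{\mathcal H},\qquad
\|\partial^\alpha v\|_\infty\lesssim h^{m-|\alpha|-p/2}\|v\|_{\mathcal H},\qquad
\|\nabla v\|_n\lesssim h^{m-1}\|v\|_{\mathcal H}. \tag{4}
$$
In particular,
$$
\|e\|_2\lesssim h^m,\qquad\|Ag\|_{\mathcal H}\lesssim h^{m-1}\|\nabla g\|_n,\qquad\|Ag\|_2\lesssim h^{2m-1}\|\nabla g\|_n. \tag{5}
$$

Let $\tilde k_x$ represent evaluation at $x$ in the subspace of $\mathcal H_X$ consisting of functions supported in the closed ball $B(x,R)$. It depends only on $X\cap B(x,R)$ and is equivariant under translations and reflections. For every $X$, its norm is at most $K(x,x)^{1/2}$.

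**Lemma 2** [Localization]. *For regular $X$, the norm $\|k_x-\tilde k_x\|_{\mathcal H}$ is negligible, uniformly in $x$ and $X$. Moreover,*
$$
\|\tilde k_x\|_{\mathcal H}\lesssim h^{m-p/2},\qquad\|\tilde k_x\|_\infty\lesssim h^{2m-p},\qquad\frac1n\sum_i|\nabla\tilde k_x(x_i)|\lesssim h^{2m-1}. \tag{6}
$$

*Proof.* Let $\vartheta=\kappa(R/\bar h)\big(1-\chi(4(\cdot-x)/R)\big)$ for a small constant $\kappa>0$. Then $|\partial^\alpha\vartheta|\le C\kappa\bar h^{-|\alpha|}$ for $1\le|\alpha|\le m$. The Leibniz rule and the first bound in (4) give
$$
\langle\exp(-\vartheta)v,\exp(\vartheta)v\rangle_{\mathcal H}\ge(1-C\kappa)\|v\|_{\mathcal H}^2\ge\tfrac12\|v\|_{\mathcal H}^2\qquad(v\in\mathcal H_X).
$$
For $v=\exp(\vartheta)k_x$, the left side is $k_x(x)\le C$. Hence the $H^m$ norm of $k_x$ outside $B(x,R/4)$ is at most $C\exp(-\kappa\log^2n)$.

It follows that $\chi((\cdot-x)/R)k_x$ is at negligible distance from $k_x$. The function $\tilde k_x$ is the orthogonal projection of $k_x$ on a subspace containing it, so it is at least as close. Finally, (6) follows from (4) and the support condition. ∎

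By (1), the functions
$$
\tilde e(x)=\langle f^*,\tilde k_x\rangle_{\mathcal H},\qquad\tilde d(x)=\langle\nabla f^*,\nabla\tilde k_x\rangle_n
$$
differ negligibly from $e$ and $d$ when $X$ is regular. In that case $\|d\|_\infty+\|\tilde d\|_\infty\lesssim h^{2m-1}$.

**Lemma 3** [Variance of a local functional]. *Let $Y(x;X)$ be bounded by a constant and depend on $X$ only through $X\cap B(x,3R)$. Suppose that on $\mathcal E$ a random function $\bar Y$ bounds $|Y(\cdot\,;X)|$ and every $|Y(\cdot\,;X\setminus\{x_i\})|$. Then, up to a negligible term,*
$$
\operatorname{Var}\int Y(x;X)\,dx\lesssim\frac1n\,\mathbb E\Big[1_{\mathcal E}\int\bar Y^2\Big].
$$

*Proof.* The Efron–Stein inequality [2, Theorem 3.1] bounds the variance by the expected sum of the squared changes caused by deleting one point. On $\mathcal E$, this sum is at most
$$
\sum_i\Big(2\int_{B(x_i,3R)}\bar Y\Big)^2\le CR^p\sum_i\int_{B(x_i,3R)}\bar Y^2\lesssim\frac1n\int\bar Y^2.
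$$
Off $\mathcal E$ it is at most $Cn$. ∎

Let $f_\xi$ be the Fourier coefficients of $f^*$. Write $f^*=f_{\rm lo}+f_{\rm hi}$, where $f_{\rm lo}$ contains the frequencies with $h\langle\xi\rangle\le1$. Put
$$
N^2=h^{4m}\|Lf_{\rm lo}\|_2^2+\|f_{\rm hi}\|_2^2=\sum_\xi|f_\xi|^2\min(h\langle\xi\rangle,1)^{4m}.
$$
Note that $N\ge h^{2m}\|f^*\|_2$.

**Lemma 4** [Size of the interpolation error]. *With high probability, $N\lesssim\|e\|_2$.*

*Proof.* On $\mathbb R^p$, multiply the function with Fourier transform $\langle\xi\rangle^{-2m}$ by $b*b$, where $b\neq0$ is smooth, real, even and supported in $B(0,1/2)$. The product $\Psi$ is supported in the unit ball. Its Fourier transform $\langle\cdot\rangle^{-2m}*|\hat b|^2$ is comparable to $\langle\xi\rangle^{-2m}$.

The operator $Tf=r^{2m-p}\,\Psi(\cdot/r)*Lf$ therefore has a Fourier multiplier comparable to $\min(r\langle\xi\rangle,1)^{2m}$. Since $L\hat f_0$ is a combination of point masses on $X$, the function $T\hat f_0$ vanishes outside $\bigcup_iB(x_i,r)$. Each fixed point lies in this union with probability at most $Cnr^p=o(1)$. By Markov's inequality, w.h.p. the union carries at most half of $\|Tf^*\|_2^2$. Then
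$$
N^2\lesssim\|Tf^*\|_2^2\le2\|Te\|_2^2\le C\|e\|_2^2. \qquad ∎
$$

**Lemma 5** [Reduction to an angle]. *Let $f^*$ be nonconstant, and put $\gamma=\langle e,d\rangle_2/(\|e\|_2\|d\|_2)$. With high probability, $h^{2m-1}\lesssim\|d\|_2$ and, for some $0\le\zeta\lesssim h^2$,*
$$
(-\gamma-\zeta)_+^2\le1-\rho_n\le(-\gamma+\zeta)_+^2 .
$$

*Proof.* **Step 1: an accurate estimator has nearly the true gradients.** Let $q=h^2/\log n$. Since $n^2q^p\to0$, w.h.p. the balls $B(x_i,q)$ are disjoint. Define
$$
f^\circ=f^*+\sum_i\chi((\cdot-x_i)/q)(y_i-f^*).
$$
It equals $y_i$ near $x_i$. On $B(x_i,q)$ we have $|f^*-y_i|\le Cq$. The Leibniz rule and the interpolation inequality for intermediate derivatives on each ball give $\|f^\circ\|_{\mathcal H}^2\le Cnq^{p+2-2m}$.

Call $g$ *competitive* if $\|g\|_{\mathcal H}\le\|f^\circ\|_{\mathcal H}$ and $\|f^*-g\|_2\le\|e\|_2$. For such $g$, the Sobolev inequality on the balls of radius $s=q/\log n$ gives
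$$
\begin{aligned}
\|\nabla(f^*-g)\|_n^2&\le\frac Cn\Big(s^{-p-2}\|f^*-g\|_2^2+s^{2m-p-2}\|f^*-g\|_{\mathcal H}^2\Big)\\
&\le\tilde O(h^{2m-p-4})+C(\log n)^{-(2m-p-2)}=o(1).
\end{aligned} \tag{7}
$$
By the law of large numbers, $\|\nabla f^*\|_n\ge c$ w.h.p. So the limit points in Lemma 1(b) are not competitive, and
$$
\rho_n=\inf_{0\le\tau<\infty}\|f^*-g_\tau\|_2^2\big/\|e\|_2^2.
$$
Comparison with $f^\circ$ gives $\|g_\tau\|_{\mathcal H}\le\|f^\circ\|_{\mathcal H}$. Thus only competitive $g_\tau$ matter in this infimum.

**Step 2: a bound on $\tau$.** Let $I$ index the sample points with no other point within distance $2r$. By Markov's inequality, $|I|=(1-o(1))n$ w.h.p. The function
$$
v(x)=\sum_{i\in I}\chi((x-x_i)/r)\,(x-x_i)\cdot\nabla f^*(x_i)
$$
lies in $\mathcal H_X$. It satisfies $\nabla v(x_i)=1_{i\in I}\nabla f^*(x_i)$ and $\|Lv\|_2\lesssim h^{1-2m}$. If $g=f^*$ or $g$ is competitive, (7) gives
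$$
c\le\langle\nabla g,\nabla v\rangle_n=\langle Ag,Lv\rangle_2\lesssim h^{1-2m}\|Ag\|_2 .
$$
This proves the lower bound on $\|d\|_2$. For competitive $g_\tau$, (1) gives $\tau\|Ag_\tau\|_2\le2\|e\|_2\lesssim h^m$. Hence $\tau\lesssim h^{1-m}$.

**Step 3: linearization.** Consider any $\tau\lesssim h^{1-m}$. Comparison with $\hat f_0$ gives $\|\nabla g_\tau\|_n\le\|\nabla\hat f_0\|_n\le C$. By (1) and (5), $\|f^*-g_\tau\|_{\mathcal H}\lesssim1$. Since $f^*-g_\tau\in\mathcal H_X$, (4) and (5) imply
$$
\|Ag_\tau-d\|_2\le\zeta'\|d\|_2,\qquad\zeta'\lesssim h^{m-1}\le h^2.
$$
The cosine of the angle between $e$ and $Ag_\tau$ is thus at least $\gamma-2\zeta'$. By (1), $1-\rho_n\le(-\gamma+2\zeta')_+^2$.

If $\gamma<0$, choose $\tau=|\gamma|\,\|e\|_2/\|d\|_2\lesssim h^{1-m}$. Then $\|e+\tau d\|_2^2=(1-\gamma^2)\|e\|_2^2$, and so $\rho_n\le1-\gamma^2+3\zeta'|\gamma|$. Take $\zeta=3\zeta'$. ∎

### 6.3 Proof of Theorem 1

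Put $\beta=n^{-1/2}$ if $p=1$, and $\beta=n^{-1}$ if $p\ge2$. We show that w.h.p.
$$
|\langle e,d\rangle_2|\lesssim h^{2m-1}(h+\sqrt\beta)(N+\|e\|_2). \tag{8}
$$
Lemmas 4 and 5 then give $1-\rho_n\lesssim h^2+\beta$, which is the theorem.

**Step 1: removing tight clusters.** Define
$$
\Lambda_j=\prod_{l\ne j:\ |x_l-x_j|<r}\frac{4r}{|x_l-x_j|}\ \ge1 .
$$
Condition on $x_j$. With probability $1-O(n^{-2})$, no other point is within $n^{-3}$ of it. The expectation of $\Lambda_j^p$ on this event is at most
$$
\Big(1+\int_{n^{-3}\le|z|<r}(4r/|z|)^p\,dz\Big)^{n}\le\exp(Cnr^p\log n)\le C.
$$
Consequently,
$$
\mathbb P(\Lambda_j>\sqrt n\mid x_j)\le C\beta,\qquad\mathbb E[\min(\Lambda_j,\sqrt n)^2\mid x_j]\le Cn\beta. \tag{9}
$$
Let $\theta(x)$ be the indicator that $\Lambda_j\le\sqrt n$ for all $x_j\in B(x,2R)$. By (9) and Markov's inequality, w.h.p. the set $\{\theta=0\}$ has measure $\tilde O(\beta)$. By Cauchy–Schwarz,
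$$
\Big|\int(1-\theta)\,e\,d\Big|\lesssim h^{2m-1}\sqrt\beta\,\|e\|_2 .
$$
It remains to bound $\int Y$, where $Y=\theta\tilde e\tilde d$. This $Y$ is bounded and local, as Lemma 3 requires.

**Step 2: the variance.** Suppose $X$ is regular and $\theta(x)=1$. By (6),
$$
|\langle f_{\rm lo},\tilde k_x\rangle_{\mathcal H}|\lesssim h^{2m-p}\int_{B(x,R)}|Lf_{\rm lo}|.
$$
For the high frequencies, use the functions
$$
b_j(z)=\chi\Big(\frac{z-x_j}r\Big)\prod_{l\ne j:\ |x_l-x_j|<r}\frac{(z-x_l)\cdot(x_j-x_l)}{|x_j-x_l|^2}.
$$
They satisfy $b_j(x_l)=1_{j=l}$. On $B(x_j,r)$, each factor and $r$ times its gradient are at most $2r/|x_j-x_l|$. If there are $J$ factors, a derivative of order at most $m$ produces at most $(J+1)^m\le C2^J$ terms. Therefore $\|b_j\|_\infty\le\Lambda_j$ and $\|b_j\|_{\mathcal H}\lesssim h^{p/2-m}\Lambda_j$.

Put $F=\chi((\cdot-x)/(2R))f_{\rm hi}$ and $v=F-\sum_jF(x_j)b_j$. Then $v\in\mathcal H_X$, and $\|v\|_{\mathcal H}\le n^C$ because $\theta(x)=1$. By locality of the inner product and Lemma 2, up to a negligible term,
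$$
\langle f_{\rm hi},\tilde k_x\rangle_{\mathcal H}=\langle F,\tilde k_x\rangle_{\mathcal H}=v(x)+\sum_jF(x_j)\langle b_j,\tilde k_x\rangle_{\mathcal H}.
$$
By (6), again up to a negligible term,
$$
|Y(x)|\lesssim h^{2m-1}\Big(h^{2m-p}\int_{B(x,R)}|Lf_{\rm lo}|+|f_{\rm hi}(x)|+\sum_{x_j\in B(x,2R)}\min(\Lambda_j,\sqrt n)\,|f_{\rm hi}(x_j)|\Big).
$$
This also holds when $\theta(x)=0$. Deleting a point can only decrease the $\Lambda_j$, so the right side provides an envelope $\bar Y$ for Lemma 3.

On $\mathcal E$ the sum has $\tilde O(1)$ terms. Cauchy–Schwarz and (9) give $\mathbb E[1_{\mathcal E}\int\bar Y^2]\lesssim h^{4m-2}n\beta N^2$. Negligible terms are absorbed because $N\ge ch^{2m}$. Hence
$$
\operatorname{Var}\int Y\lesssim h^{4m-2}\beta N^2 .
$$

**Step 3: the mean.** Translation invariance of the sample and Parseval's identity give
$$
\mathbb E\int Y=\mathbb E\Big[\theta(0)\sum_\xi|f_\xi|^2\operatorname{Re}(P_\xi\overline{Q_\xi})\Big],
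$$
where
$$
P_\xi=\langle\xi\rangle^{2m}\int\exp(2\pi i\xi\cdot z)\,\tilde k_0(z)\,dz,\qquad
Q_\xi=\frac{2\pi i}n\sum_j\exp(2\pi i\xi\cdot x_j)\,\xi\cdot\nabla\tilde k_0(x_j).
$$
The expression in brackets is bounded, so $\mathcal E^c$ contributes negligibly. We have
$$
\operatorname{Re}(P_\xi\overline{Q_\xi})=\frac{2\pi\langle\xi\rangle^{2m}}n\sum_j\xi\cdot\nabla\tilde k_0(x_j)\int\tilde k_0(z)\sin(2\pi\xi\cdot(z-x_j))\,dz .
$$
On the supports, the sine is at most $4\pi|\xi|R$ in absolute value. On $\mathcal E$, (6) thus bounds this real part by $\tilde O(\langle\xi\rangle^{2m+2}h^{4m})$. By Cauchy–Schwarz, the low frequencies contribute $\tilde O(h^{2m}N)$.

For the high frequencies, locality of the inner product gives $|P_\xi|\le C\langle\xi\rangle^mR^{p/2}\|\tilde k_0\|_{\mathcal H}\lesssim(h\langle\xi\rangle)^m$. Also $|Q_\xi|\lesssim\langle\xi\rangle h^{2m-1}$. By Hölder's inequality, their contribution is at most a logarithmic factor times
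$$
h^{3m-1}\sum_{h\langle\xi\rangle>1}|f_\xi|^2\langle\xi\rangle^{m+1}\le h^{3m-1}N^{1-1/m}\|f^*\|_{\mathcal H}^{1+1/m}\le Ch^{3m-3}N\le Ch^{2m}N.
$$
So $|\mathbb E\int Y|\lesssim h^{2m}N$. Chebyshev's inequality and Steps 1 and 2 now give (8). ∎

### 6.4 Proof of Theorem 3

Here $h=1/n$. Put $u=Lf^*$ and $a=u\,(f^*)'$, both of class $C^1$.

The function $a$ is not identically zero. Otherwise $f^*$, and hence $u$, would be locally constant on $\{u\ne0\}$. Every nonzero level set of $u$ would then be open and closed, making $u$ and $f^*$ constant.

Define
$$
W(x;X)=\Big(\int\tilde k_x\Big)\Big(\frac1n\sum_i\tilde k_x'(x_i)\Big),\qquad Z(X)=\int a(x)W(x;X)\,dx.
$$
Freeze $u$ and $(f^*)'$ on $B(x,R)$ and use Lemma 2. On $\mathcal E$ this gives
$$
|W|\lesssim h^{4m-1},\qquad\|e\|_2\lesssim h^{2m},\qquad\langle e,d\rangle_2=Z+\tilde O(h^{4m}).
$$
We will prove that
$$
h^{4m-1/2}\lesssim|Z|\lesssim h^{4m-1/2}\ \text{ w.h.p.},\qquad\mathbb P(Z>0)\to\tfrac12. \tag{10}
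$$
By Lemmas 4 and 5, $\|e\|_2\|d\|_2$ is w.h.p. of order $h^{4m-1}$ up to logarithms. So (10) implies that w.h.p. $\gamma$ has the sign of $Z$ and has size $n^{-1/2}$ up to logarithms. Since $\zeta\lesssim n^{-2}$, Lemma 5 then gives the theorem.

**Step 1: the upper bound and the sign.** Reflecting the sample about $x$ negates $W(x;X)$, so $\mathbb EW(x;X)=0$. For deterministic $b$ bounded by a constant, Lemma 3 gives, up to a negligible term,
$$
\mathbb E\Big(\int bW\Big)^2\lesssim h^{8m-1}\|b\|_2^2. \tag{11}
$$
Taking $b=a$ proves the upper bound in (10).

Divide the circle into $\lceil\sqrt n\rceil$ equal arcs, and let $\iota$ reflect each arc about its midpoint. Then $\iota X$ has the same law as $X$. Let $E$ be the set within $2R$ of an endpoint of an arc. For $x\notin E$ we have $W(\iota x;\iota X)=-W(x;X)$. Hence
$$
Z(X)+Z(\iota X)=\int_{E^c}(a-a\circ\iota)\,W(\cdot\,;X)+\int_Ea\,W(\cdot\,;X)+\int_Ea\,W(\cdot\,;\iota X).
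$$
Each weight has squared $L^2$ norm $\tilde O(n^{-1/2})$. By (11), w.h.p. $|Z(X)+Z(\iota X)|\lesssim h^{4m-1/4}$. Once the lower bound in (10) is known, $Z(X)$ and $Z(\iota X)$ have opposite signs w.h.p., and so $\mathbb P(Z>0)\to1/2$. It remains to prove that lower bound.

**Step 2: a model problem.** Let $G$ be the reproducing kernel of $H_0^m(-1,1)$ with norm $(\int|v^{(m)}|^2)^{1/2}$. It is the Green function of $(-1)^m\partial^{2m}$ with clamped ends. Imposing $v(z)=0$ gives the kernel
$$
G_z(t,t')=G(t,t')-G(t,z)G(z,t')/G(z,z).
$$
We use the same letters for the integral operators. Define the continuous odd function
$$
\Phi(z)=\int_{-1}^1(G_z1)(t)\,\partial_2G_z(t,z)\,dt,\qquad -1<z<1,
$$
where $\partial_2$ differentiates in $t'$. We claim that $\Phi\not\equiv0$. With $w_z=G(G_z1)$, symmetry of $G$ gives
$$
\Phi(z)=w_z'(z)-\tfrac12w_z(z)\frac{d}{dz}\log G(z,z).
$$

Let $z=-1+s$ with $s\downarrow0$. The function $G(z,z)$ is a polynomial. It is comparable to $s^{2m-1}$, by Taylor's formula for the upper bound and a rescaled bump for the lower bound. Its logarithmic derivative is therefore $(2m-1+o(1))/s$.

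Next, $G1=(1-t^2)^m/(2m)!$, and $G_z1-G1$ has norm $|G1(z)|/G(z,z)^{1/2}=O(\sqrt s)$. Thus $w_z\to w:=G(G1)$ in $H^{2m}$, and hence in $C^{m+1}$. The number $c_*=w^{(m)}(-1)/m!$ is nonzero. Otherwise $w$ would have $2m+1$ zeros counted with multiplicity, and Rolle's theorem would give a zero of $w^{(2m)}=\pm G1$ in $(-1,1)$. Therefore
$$
\Phi(z)=c_*s^{m-1}\Big(m-\frac{2m-1}2+o(1)\Big)\ne0
$$
for small $s$. Fix a closed interval $J\subset(-1,0)$ of positive length on which $|\Phi|\ge c$.

**Step 3: shielded windows.** Put $\eta=(\log n)^{-C_1}$, with $C_1$ chosen below. In an arc on which $|a|\ge c$, choose at least $c/R$ centers spaced $10R$ apart. Call a center $o$ *special* if $[o-2h,o+2h]$ contains exactly $2m+1$ sample points, placed as follows:

- there is a cluster of $m$ points in each of the two intervals $o\pm(h,h+\eta h)$;
- the remaining point is $o+hz$, with $z\in J\cup(-J)$.

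A *flip* replaces $z$ by $-z$. We show that, for any configuration obtained by flips from a sample in $\mathcal E$, one further flip changes $Z$ by at least $ch^{4m}$.

Let $U$ consist of the functions in $\mathcal H$ that are supported in $B(o,3R)$ and vanish at all sample points outside the two clusters. Let $U_1\subset U$ impose vanishing on the clusters too. Let $U_2\subset U$ impose instead $v^{(j)}(o\pm h)=0$ for $0\le j<m$.

If $v$ has $m$ zeros in an interval of length $\eta h$, Rolle's theorem gives, on that interval,
$$
|v^{(j)}|\le(\eta h)^{m-j-1/2}\|v^{(m)}\|_2\qquad(j<m). \tag{12}
$$
Given $v\in U_1$, subtract its Taylor polynomials of degree $m-1$ at $o\pm h$, each multiplied by a cutoff of radius $ch$ that avoids the sample points outside the clusters. The result lies in $U_2$, and by (12) the change has norm at most $C\sqrt\eta\|v\|_{\mathcal H}$.

Conversely, given $v\in U_2$, subtract in the same way its interpolating polynomials of degree $m-1$ on the two clusters. Applying (12) to $v$ minus each polynomial gives the same bound. The orthogonal projections on $U_1$ and $U_2$ thus differ in norm by at most $C\sqrt\eta$.

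A flip affects $W(x)$ only for $x\in B(o,2R)$. For such $x$, Lemma 2 shows that the representer of evaluation in $U_1$ differs negligibly from $\tilde k_x$. The representers in $U_1$ and $U_2$ are projections of the one in $U$. The bounds (4) apply in $U$, so that representer has norm $\tilde O(h^{m-1/2})$. Consequently, replacing $\tilde k_x$ by the representer in $U_2$ changes $W(x)$ by $\tilde O(\sqrt\eta\,h^{4m-1})$. The logarithmic factor does not depend on $C_1$.

The space $U_2$ splits orthogonally into functions supported inside and outside $[o-h,o+h]$. For $x$ outside, the modified $W(x)$ is unchanged by the flip. Inside, after rescaling to $[-1,1]$, the squared norm is $h^{1-2m}(1+O(h^2))\int|v^{(m)}|^2$. So the integral of the modified $W$ over $[o-h,o+h]$ is $h^{4m}(\Phi(z)+o(1))$. The flip therefore changes $Z$, up to sign, by
$$
h^{4m}\big(2a(o)\Phi(z)+o(1)+\tilde O(\sqrt\eta)\big).
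$$
For large $C_1$, this has absolute value at least $ch^{4m}$.

**Step 4: anti-concentration.** Each center is special with probability at least $c\eta^{2m}$. Moving one sample point changes the number $n_*$ of special centers by at most two, so $\operatorname{Var}n_*\le4n$. Thus $n\lesssim n_*$ w.h.p.

Condition on the sample up to flips. The orientations of the special windows are independent uniform signs $s_j$. Each $W(x)$ depends on at most one of them, so $Z=Z_0+\sum_jc_js_j$. If the conditioning class meets $\mathcal E$, Step 3 gives $|c_j|\ge ch^{4m}$ for all $j$.

The Littlewood–Offord–Erdős inequality [5] says that such a sum lies in any given interval of length $\min_j|c_j|$ with probability at most $C/\sqrt{n_*}$. Hence w.h.p. $|Z|\ge h^{4m}\sqrt{n_*}/\log n$. This is the lower bound in (10). ∎

### 6.5 Proof of Theorem 4

By Lemma 1(a), it suffices to find a suitable $g_\tau$.

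**Step 1: factorization.** For $a,b\in\mathbb R^l$ and $\nu=2/\sigma^2$, the Harish-Chandra–Itzykson–Zuber formula [8, 10] reads
$$
\det[\exp(\nu a_ib_j)]=\frac{\nu^{l(l-1)/2}V(a)V(b)}{\prod_{j<l}j!}\,I_l(a,b),\qquad
I_l(a,b)=\int\exp\Big(\nu\sum_{i,j}a_ib_j|U_{ij}|^2\Big)dU.
$$
Here $V$ is the Vandermonde determinant, and $dU$ is the Haar probability measure on the unitary group.

Put $\omega(x)=\prod_i(x-x_i)$. The Schur complement $k_x(y)$ is a ratio of determinants, so
$$
k_x(y)=\omega(x)\omega(y)M(x,y),\qquad
M(x,y)=\frac{\nu^n}{n!}\exp\Big(-\frac{x^2+y^2}{\sigma^2}\Big)\frac{I_{n+1}((X,x),(X,y))}{I_n(X,X)} .
$$
The matrix $(|U_{ij}|^2)$ is doubly stochastic. Differentiating under the integral shows that $\partial_x\log M$, $\partial_y\log M$ and $\partial_x\partial_y\log M$ are bounded on $[0,1]^2$, uniformly in $n$ and $X$. Also $M=\exp(O(n))/n!$ there. By (1),
$$
e(x)=k_x(0)+k_x(1),\qquad(Ag)(x)=\frac{\omega(x)}n\sum_ig'(x_i)\,\omega'(x_i)\,M(x,x_i). \tag{13}
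$$

**Step 2: one endpoint dominates.** By the central limit theorem, w.h.p. $\big|\log|\omega(1)/\omega(0)|\big|\ge n^{1/3}$. The problem is symmetric under $x\mapsto1-x$, so assume
$$
|\omega(0)|\le\exp(-n^{1/3})\,\omega(1).
$$
Let $t_1<\dots<t_n$ be the distances from the sample to $1$. Uniform order statistics are normalized sums of independent exponentials. Thus, with probability as close to one as we wish, a large constant $B$ satisfies
$$
\frac j{Bn}\le t_j\le\frac{Bj}n\quad(1\le j\le n),\qquad t_2-t_1\ge\frac1{Bn},
$$
and likewise for the distances to $0$. Constants below may depend on $B$.

Put $w=(\log n)^{1/3}/n$ and $x_*=1-t_1$. We claim that, outside a further event of vanishing probability:

1. $|\omega|\le C\omega(1)$ on $[0,1]$, the ratio $|\omega|/\omega(1)$ is negligible on $[0,1-w]$, and $\|\omega\|_2\ge\omega(1)/n$.
2. $\omega'(x_*)\ge n^{-C}\omega(1)$ and $\sum_{x_i\ne x_*}|\omega'(x_i)|=o(\omega'(x_*))$. The terms with $x_i\le1-w$ are negligible relative to $\omega'(x_*)$.

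Let $S=\sum_j1/t_j$, so that $B^{-1}n\log n\le S\le Bn(1+\log n)$. Let $\Pi(s)=\prod_{j:\,t_j\ne s}|1-s/t_j|$. Then
$$
|\omega(1-s)|\le\omega(1)\Pi(s),\qquad|\omega'(1-t_j)|=\omega(1)\Pi(t_j)/t_j.
$$
The inequality $|1-y|\le\exp(-y+y^2/2)$ gives
$$
\Pi(s)\le\exp(1-sS+B^2n^2s^2), \tag{14}
$$
which is bounded for $s\le w$. For $w\le s\le s_0$, with $s_0$ a small constant,
$$
\log\Pi(s)\le\sum_{t_j<s}\log\frac s{t_j}-s\sum_{t_j>s}\frac1{t_j}\le Bns-\frac{ns}B\log\frac1{2Bs}\le-c(\log n)^{4/3}.
$$
The same estimates apply near $0$, with the extra factor $|\omega(0)|/\omega(1)$.

On $[s_0,1-s_0]$ we have $\int_0^1\log|x-y|\,dy\le-1-c$, whereas $n^{-1}\log\omega(1)\to-1$. Truncate the logarithm from below at a large negative constant and apply the uniform law of large numbers. This shows that $|\omega(x)|$ and $|\omega'(x_i)|$ are at most $\exp(-cn)\omega(1)$ on this interval.

For $s\le1/(2S)$ we have $\Pi(s)\ge1/2$, which gives the lower bound on $\|\omega\|_2$. Finally, $t_1/t_2\le1-c$ and $\sum_j(t_1/t_j)^2\le C$, so
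$$
\Pi(t_1)\ge c\exp(-t_1S)\ge n^{-C}.
$$
By (14), each of the at most $Bnw$ other nodes with $t_j\le w$ has
$$
\Pi(t_j)/\Pi(t_1)\le C\exp\big(-B^{-2}\log n+B^2(\log n)^{2/3}\big).
$$
Both claims follow.

**Step 3: cancellation.** By (13), $e(x)=k_x(1)(1+\text{negligible})$ and $d(x)=k_x(1)D(x)/\omega(1)$, where
$$
D(x)=\frac1n\sum_i(f^*)'(x_i)\,\omega'(x_i)\frac{M(x,x_i)}{M(x,1)} .
$$
Since $(f^*)'(1)<0$, Claim 2 gives
$$
D(1)=(1+o(1))(f^*)'(1)\,\omega'(x_*)/n<0,\qquad|D(x)|\le C|D(1)|.
$$
The bound on $\partial_x\partial_y\log M$ also gives $D(x)=D(1)(1+O(w^2))$ on $[1-w,1]$.

Choose $\tau=-\omega(1)/D(1)$, so that $0<\tau\le n^C$. Then $|e+\tau d|\le Cw^2|e|$ on $[1-w,1]$, and $|e+\tau d|\le C|e|$ elsewhere. By Claim 1, $\|e+\tau d\|_2\le Cw^2\|e\|_2$.

Put $v=f^*-g_\tau\in\mathcal H_X$. By (1), $v=e+\tau d-\tau Av$. Comparison with $f^*$ gives $\|g_\tau\|_{\mathcal H}\le n^C$. The factorization of $k_x(y)$ then shows that
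$$
|v'(x_i)|\le\|v\|_{\mathcal H}\,|\omega'(x_i)|\,M(x_i,x_i)^{1/2}
$$
is negligible. By (13) and Claim 2, $|\tau Av|\le C|e|\max_i|v'(x_i)|$. Hence
$$
\mathrm{MSE}(g_\tau)\le Cw^4\,\mathrm{MSE}(\hat f_0). \tag{15}
$$

**Step 4: comparison with ridge regression.** Let $\kappa=k_1(1)=\omega(1)^2M(1,1)$, which is at least $\exp(-2n\log n)$ for large $n$. Claim 1 gives $\mathrm{MSE}(\hat f_0)\le Cw\kappa^2$.

Let $e_\lambda=f^*-\hat f_\lambda$, so that $\|e_\lambda\|_{\mathcal H}\le\|f^*\|_{\mathcal H}$. With $\mathbf K$ the kernel matrix,
$$
e_\lambda(0)+e_\lambda(1)=\langle e_\lambda,f^*\rangle_{\mathcal H}=\|f^*\|_{\mathcal H}^2-y^T(\mathbf K+n\lambda I)^{-1}y .
$$
This is nondecreasing in $\lambda$ and equals $(1+o(1))\kappa$ at $\lambda=0$. So $\sup_{[0,1]}|e_\lambda|\ge\kappa/3$ for every $\lambda\ge0$.

The function $e_\lambda$ is entire, with $|e_\lambda(z)|\le C\exp(C|z|^2)$. By Cauchy's estimates, its Taylor polynomial $P$ of degree $10n$ approximates it on $[0,1]$ within $\exp(-4n\log n)$. Expansion in Legendre polynomials gives $\sup_{[0,1]}|P|\le(10n+1)\|P\|_2$. Therefore $\mathrm{MSE}(\hat f_\lambda)\ge c\kappa^2/n^2$, and (15) yields
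$$
\mathrm{MSE}(g_\tau)\le Cw^5n^2\inf_{\lambda\ge0}\mathrm{MSE}(\hat f_\lambda).
$$
For large $n$ we have $Cw^4\le n^{-4}\log^2n$ and $Cw^5n^2\le n^{-3}\log^2n$. Since $B$ can be arbitrarily large, both bounds hold with probability tending to one. ∎

## References

[1] C. M. Bishop, Training with noise is equivalent to Tikhonov regularization, *Neural Comput.* 7 (1995).

[2] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[3] J. M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, *Comm. Math. Phys.* 34 (1973).

[4] K. Donhauser, A. Ţifrea, M. Aerni, R. Heckel and F. Yang, Interpolation can hurt robust generalization even when there is no noise, arXiv:2108.02883.

[5] P. Erdős, On a lemma of Littlewood and Offord, *Bull. Amer. Math. Soc.* 51 (1945).

[6] M. Golomb and H. F. Weinberger, Optimal approximation and error bounds, in *On Numerical Approximation*, University of Wisconsin Press, 1959.

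[7] T. Hangelbroek, F. J. Narcowich and J. D. Ward, Kernel approximation on manifolds I: bounding the Lebesgue constant, *SIAM J. Math. Anal.* 42 (2010).

[8] Harish-Chandra, Differential operators on a semisimple Lie algebra, *Amer. J. Math.* 79 (1957).

[9] Y. Hou, Adversarial robustness of NTK neural networks, arXiv:2604.25965.

[10] C. Itzykson and J.-B. Zuber, The planar approximation II, *J. Math. Phys.* 21 (1980).

[11] G. Kimeldorf and G. Wahba, A correspondence between Bayesian estimation on stochastic processes and smoothing by splines, *Ann. Math. Statist.* 41 (1970).

[12] A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu, Towards deep learning models resistant to adversarial attacks, *ICLR*, 2018.

[13] F. J. Narcowich, J. D. Ward and H. Wendland, Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting, *Math. Comp.* 74 (2005).

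[14] J. Peng, On optimality of adversarial training for shallow ReLU networks in regression, arXiv:2612.32116.

[15] J. Peng and Y. Yang, On damage of interpolation to adversarial robustness in regression, arXiv:2601.16070.

[16] A. H. Ribeiro, D. Vävinggren, D. Zachariah, T. B. Schön and F. Bach, Kernel learning with adversarial features: numerical efficiency and adaptive regularization, arXiv:2510.20883.

[17] L. Rice, E. Wong and J. Z. Kolter, Overfitting in adversarially robust deep learning, *ICML*, 2020.

[18] R. Schaback and H. Wendland, Inverse and saturation theorems for radial basis function interpolation, *Math. Comp.* 71 (2002).

[19] D. Yarotsky, Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes, *J. Approx. Theory* 166 (2013).

[20] T. Zhang and K. Li, Understanding overfitting in adversarial training via kernel regression, arXiv:2304.06326.

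[21] T. Wenzel, Sharp inverse statements for kernel approximation: superconvergence and saturation, arXiv:2601.01808.
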